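# The Integrality Gap Exponent of Bounded-Distance Network Design for Every Fixed Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of buying the cheapest set of links that brings all vertices of an $n$-vertex network within distance $d$ of each other. Dodis and Khanna rounded its multicommodity flow relaxation with a loss of $O(n\log d)$. For every fixed $d\ge3$, we determine the best possible loss up to a factor $n^{o(1)}$. With arbitrary costs and positive integer lengths, the integrality gap is $n^{\gamma(d)\pm o(1)}$, where

$$\gamma(3)=\gamma(4)=\frac13,\qquad \gamma(2\ell+1)=\gamma(2\ell+2)=1-\frac1\ell\quad(\ell\ge2).$$

The lower bounds hold for undirected graphs with unit lengths. The upper bounds come from a randomized rounding algorithm. It improves the best known approximation ratio from $n^{2/3+\epsilon}$ to $\tilde O(n^{1/3})$ for $d=3,4$, and to $\tilde O(\sqrt n)$ for $d=5,6$. The same bounds hold for minimum cost $d$-spanners of unit-length graphs.

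We also treat the case of unit costs in which all lengths are 1 or 2. Here we give a randomized $\tilde O(n^{1/3})$-approximation for every $d$, fixed or not, and an integrality gap at $d=3$ that matches it up to logarithmic factors.

## 1 Introduction

The following problem was studied by Dodis and Khanna [12].

**PROBLEM:** Mincost Distance-$d$

**INSTANCE:** A graph $G=(V,E)$, a nonnegative cost for each missing link, and a positive integer length for each edge and each missing link.

**GOAL:** Buy links of least total cost so that all distances become at most $d$.

Three related problems will concern us.

- Mincost Diameter-$d$ is the case of unit lengths.
- Distance-$d$ is the case of unit costs.
- Mincost $d$-Spanner asks for a cheapest subgraph of a unit-length graph that joins the ends of every edge by a path of length at most $d$.

For polynomially bounded lengths, Dodis and Khanna approximate all of these within $O(n\log d)$ by rounding a flow relaxation. We ask how much better any rounding of that relaxation can be.

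**Related Work:** If both costs and lengths are unit, the ratio $O(\log n\log d)$ of [12] was improved to $O(\log n)$ by Bilò, Gualà and Proietti [6]. For general costs, the rounding of [12] was extended to other spanner problems in [8], and Grigorescu, Kumar and Lin [14] gave an $\tilde O(n^{4/5+\epsilon})$-approximation. For fixed $d$, layering the graph reduces the problem to Directed Steiner Forest, for which Berman et al. [4] achieve $O(n^{2/3+\epsilon})$. These last two ratios are measured against the integral optimum, so they do not bound the integrality gap.

More is known for spanners in which every edge costs 1, so that no edge is free. Stretches 3 and 4 admit $\tilde O(n^{1/3})$-approximations [4, 11]. An earlier combinatorial algorithm for stretch $d$ has ratio $\tilde O(d\,n^{1-1/\lceil d/2\rceil})$ [5].

Charikar, Hajiaghayi and Karloff [9] found the gap exponent $1/3$ for Min-Rep. Dinitz and Krauthgamer [10] proved a gap of $n^{1/3-\epsilon}$ for directed spanners. The largest lower bound in the literature that we know for these flow relaxations is $n^{1/2-o(1)}$, proved for Directed Steiner Forest by Bodwin, Hoppenworth and Trabelsi [7].

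**Our Results:** Our main result is that, for each fixed $d\ge3$, the worst integrality gap of each of the four problems lies between

$$n^{\gamma(d)}\,2^{-O((\log n)^{2/3})}\qquad\text{and}\qquad O(n^{\gamma(d)}\log^2 n).$$

Thus the bound of [12] can be improved polynomially for each fixed $d$, but no exponent below 1 works for all $d$. The exponent rises only at odd $d$. The lower bounds for $d\le6$ have the exponents found in [7, 9, 10], and our rounding shows that these are optimal there. For $d\ge7$ the lower bounds are polynomially larger. For $d\ge9$ the gap exceeds the ratio $n^{2/3+\epsilon}$ attainable by other methods.

Our second result concerns Distance-$d$ with lengths 1 and 2, a case singled out in [12] for its hardness. Here the growth with $d$ disappears, and a loss of $O(n^{1/3}\log^2n)$ always suffices.

Our lower bounds are unconditional statements about the relaxation. They are not hardness of approximation results.

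| Problem | Earlier ratio | Our rounding and gap, up to $n^{o(1)}$ |
|---|---|---|
| Mincost Distance-$d$, $d=3,4$ | $n^{2/3+\epsilon}$ | $n^{1/3}$ |
| $d=5,6$ | $n^{2/3+\epsilon}$ | $n^{1/2}$ |
| $d=7,8$ | $n^{2/3+\epsilon}$ | $n^{2/3}$ |
| $d=2\ell+1,\,2\ell+2$, fixed $\ell\ge4$ | $n^{2/3+\epsilon}$ | $n^{1-1/\ell}$ |
| Distance-$d$, lengths 1 and 2, worst $d$ | $n^{4/5+\epsilon}$ | $n^{1/3}$ |

*Figure 1: The bounds at a glance*

## 2 Preliminaries

We use the path form of the relaxation. Existing edges have cost $c_e=0$ and value $x_e=1$. The relaxation minimizes $\sum_e c_ex_e$ subject to the following condition: for each required pair $(s,t)$ there is a random $s$–$t$ path $P$ of length at most $d$ with

$$\Pr[e\in P]\le x_e\quad\text{for all }e.$$

By flow decomposition this is the program of [12, Section 5]. Giving the two orientations of an undirected edge separate variables changes its value by a factor of at most 2. We write LP and OPT for the fractional and integral optima, and $[q]=\{1,\dots,q\}$.

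A *levelled instance* of depth $d$ has vertices on levels $0,\dots,d$. Its free edges and unit-cost links join consecutive levels. Its *demands* are pairs consisting of a source on level 0 and a sink on level $d$. A solution must give each demand an *ascending* path, that is, a path with one vertex on each level. Attaching a free pendant edge to every sink raises the depth by one and changes neither optimum.

**Lemma 2.1** *A feasible levelled instance of depth $d\ge3$ on $n$ vertices can be turned into an instance of Mincost Diameter-$d$, Distance-$d$ or Mincost $d$-Spanner, undirected or directed, on $O(dn)$ vertices, with the same OPT and no larger LP.*

**Proof.** Add one source and one sink that belong to no demand. Give each source $s$ a private ascending path of free edges up to level $d-1$. Join the end of this path, for free, to every sink $t$ for which $(s,t)$ is not a demand. Finally, make every level a clique of free edges.

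Each source and each sink now lies on a free ascending path. Using such a path and at most two clique edges, we see that every pair other than a demand is within distance $d$. A path of at most $d$ edges for a demand must be ascending, and so cannot use a new vertex.

It remains to forbid all other links. For Distance-$d$, give them length $d+1$. For Mincost Diameter-$d$, give them a prohibitive cost. For Mincost $d$-Spanner, use the complete graph with these costs, as in [12, Lemma 2.1]. In the directed case, replace each free edge or unit-cost link by two opposite arcs, and charge only for the upward arc of a link. ∎

We can pad the resulting instance to any larger size by enlarging the clique on level 1.

## 3 The Mincost Distance-$d$ Problem for Fixed $d$

In this section $d\ge3$ is fixed, constants may depend on $d$, and $\ell=\lfloor(d-1)/2\rfloor$.

### 3.1 An $\tilde O(n^{\gamma(d)})$ Approximation Algorithm

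**Theorem 3.1** *There is a randomized polynomial-time algorithm for Mincost Distance-$d$ whose output is feasible with high probability and has expected cost $O(n^{\gamma(d)}\log^2n)\cdot\mathrm{LP}$. This holds in undirected and directed graphs, for any set of required pairs, and with individual integer bounds $d(s,t)\le d$. In particular it holds for Mincost $d$-Spanner.*

We first show how to buy random two-edge pieces of all the flows at once. We then determine how many pieces are needed to assemble a path. Two further edges, the first and the last, are obtained by routing through a few random hubs. Correlating the rounding at vertices is an idea from [10], and case distinctions by how widely a pair's paths spread appear in [4, 9, 10].

#### 3.1.1 Sampling Segments

Let $H$ be a digraph with layers $L_0,\dots,L_D$ of at most $n$ vertices each. Its arcs go from one layer to the next and have capacities $y_e\in[n^{-O(1)},1]$. A *flow* is a random path $X=(X_0,\dots,X_D)$ such that $\phi(e):=\Pr[e\in X]\le y_e$ for all $e$. Put $\mu(v)=\Pr[v\in X]$.

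A *segment* with center $v$ is a pair $(e,e')$ of arcs entering and leaving $v$. A *$\lambda$-sample at $v$* contains each such segment an independent Poisson number of times, with mean $\lambda\phi(e)\phi(e')/\mu(v)$. It is empty if $\mu(v)=0$. A *$\lambda$-sample of $L_j$* is the union of independent $\lambda$-samples at its vertices. In it, the number of segments containing a given vertex $u\in L_{j-1}\cup L_j\cup L_{j+1}$ is Poisson with mean $\lambda\mu(u)$.

The following operation does not depend on the flow.

> **Open$(v,\lambda)$.** Draw a Poisson$(3\lambda)$ number of independent uniform values $\theta\in(0,1]$. For each $\theta$ and each arc $e$ at $v$, independently put a Poisson$(y_e/\theta)$ number of marks on $e$. Buy all marked arcs.

**Lemma 3.2** *Open$(v,\lambda)$ buys each arc $e$ at $v$ with probability $O(\lambda y_e\log n)$. For any flow, one can extract from the marks, using extra independent coins, a $\lambda$-sample at $v$ whose arcs are all bought.*

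**Proof.** The probability of buying $e$ is at most
$$3\lambda\int_0^1\min(1,y_e/\theta)\,d\theta=3\lambda y_e\bigl(1+\ln(1/y_e)\bigr).$$

Given a flow, retain the values $\theta\le\mu(v)$. Their number is Poisson$(3\lambda\mu(v))$. For each of them, thin its marks on $e$ to mean $\phi(e)/\mu(v)\le y_e/\theta$. These means sum to 1 over the entering arcs, and also over the leaving arcs. So both sides keep a mark with probability $\kappa=(1-1/\mathrm e)^2>1/3$. In that case choose a uniform mark on each side. This gives $(e,e')$ with probability $\phi(e)\phi(e')/\mu(v)^2$. Keep the segment with probability $1/(3\kappa)$. By Poisson splitting, the kept segments form a $\lambda$-sample. ∎

#### 3.1.2 Assembling Segments

Consider a constant number $k$ of interior layers $L_j,L_{j+2},\dots,L_{j+2k-2}$. The $k-1$ layers between them are the *joints*. A *chain* is a path made of one segment centered in each of the $k$ layers.

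**Lemma 3.3** *Let $w\ge1$ and $w^{-1/k}\le\rho\le1$. Suppose a flow takes at most $w$ values in each joint.*

*(a) Independent $\rho w$-samples of the $k$ layers contain a chain with probability $\Omega(1)$.*

*(b) Suppose also that $\mu(v)\le4\rho$ for all $v\in L_j$. Make each vertex of $L_j$ a hub independently with probability $\rho$. Then (a) remains true if the sample of $L_j$ is replaced by $w$-samples at the hubs.*

**Proof.** Begin with $N$-samples of all $k$ layers, where $N=128k^2w$. Let $Z$ be the number of segments in the first sample. For a joint vertex $v$, let $A_v$ and $B_v$ count the segments ending and starting at $v$. Pair these up as far as possible at every joint vertex. This produces at least $Z-\sum_v|A_v-B_v|$ chains, no two of which use the same copy of a segment.

The counts $A_v$ and $B_v$ are independent Poisson variables of mean $N\mu(v)$, so $\mathbb E|A_v-B_v|\le\sqrt{2N\mu(v)}$. By Cauchy–Schwarz,
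$$\mathbb E\Bigl[|Z-N|+\sum_v|A_v-B_v|\Bigr]\le k\sqrt{2Nw}=N/8.$$
Hence we get at least $N/2$ chains with probability at least $3/4$.

For (a), put $\epsilon=w/N$ and keep each segment with probability $\epsilon\rho$. The chains survive independently, each with probability $p=(\epsilon\rho)^k$. Since $Np=\Omega(1)$, the claim follows.

For (b), keep a segment of the first sample if its center is a hub and an independent coin of bias $\epsilon$ succeeds. Thin the other samples as before. Each chain still survives with probability $p$. Two chains survive independently unless their first centers coincide, in which case both survive with probability $p^2/\rho$.

In the first $N$-sample, the expected number of ordered pairs of segments with a common center is $\sum_v(N\mu(v))^2\le4\rho N^2$. So with probability at least $1/2$ we have at least $N/2$ chains and at most $16\rho N^2$ such pairs. Condition on such samples. The number $Y$ of surviving chains satisfies $\mathbb EY\ge Np/2=\Omega(1)$ and
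$$\operatorname{Var}Y\le \mathbb EY+16N^2p^2\le\mathbb EY+64(\mathbb EY)^2.$$
Therefore $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb E[Y^2]=\Omega(1)$. ∎

#### 3.1.3 Rounding the Fractional Solution

We now prove Theorem 3.1. Put $D=2\ell+2\ge d$, and let each layer be a copy of $V\times\{0,\dots,d\}$. Join $(u,a)$ to $(v,b)$ in the next layer whenever $b\ge a+\operatorname{len}(u,v)$. The arc inherits the cost and $x$-value of $(u,v)$. Staying at a vertex counts as an edge of length 0, cost 0 and value 1.

Each random path for $(s,t)$ lifts to a path from $(s,0)\in L_0$ to $(t,d(s,t))\in L_D$. Conversely, any path between these two vertices satisfies the pair. The fractional cost and the layer size grow by constant factors. We therefore write $n$ for the layer size and call the two endpoints $s$ and $t$.

For $s\in L_0$, let $B_s$ be the sum of $c_ex_e$ over the arcs leaving $s$. Delete the arcs leaving $s$ that cost more than $8B_s$. Their total $x$-value is at most $1/8$. Do the same for the arcs entering each $t\in L_D$. Also delete all arcs with $x_e<1/(4m)$, where $m$ is the number of arcs. The path of any pair avoids the deleted arcs with probability at least $1/2$, and we condition it on doing so. Let $H$ be the remaining graph, with $y_e=\min(1,4x_e)$.

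**Algorithm:** Put $g=n^{\gamma(d)}$ and $\rho=g/n$. Perform $O(\log n)$ independent rounds of the following steps.

1. Run Open$(v,g)$ at every vertex of $L_1,\dots,L_{D-1}$.
2. Make each vertex of $L_2$ a hub with probability $\rho$. Run Open$(h,n)$ at every hub $h$.
3. For each $s\in L_0$ and each hub $h$, buy one arc $(s,u)$ of $H$ such that bought arcs lead from $u$ to $h$, if there is one. Likewise, for each hub $h$ and each $t\in L_D$, buy one arc $(v,t)$ of $H$ such that bought arcs lead from $h$ to $v$, if there is one.

**Analysis:** By Lemma 3.2, steps 1 and 2 have expected cost $O(g\log n)\cdot\mathrm{LP}$. The expected number of hubs is $g$. In step 3 each hub costs at most $8\sum_sB_s+8\sum_tB_t=O(\mathrm{LP})$. It remains to show that a round connects a given pair with probability $\Omega(1)$.

Let $X$ be the pair's random path. Call $v\in L_2$ *heavy* if $\mu(v)\ge\rho$, and *light* otherwise. Condition $X$ on the likelier of the events "$X_2$ is heavy" and "$X_2$ is light". The result is still a flow for the capacities $y$, and $\mu$ now refers to this flow.

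*The light case.* Here $\mu(v)\le2\rho$ on $L_2$, and $\rho\ge n^{-1/\ell}$. Apply Lemma 3.3(b) to $L_2,L_4,\dots,L_{2\ell}$ with $w=n$. With probability $\Omega(1)$, a bought chain runs from some $u\in L_1$ through a hub $h$ to some $v\in L_{D-1}$. Both $u$ and $v$ are used by $X$, so $(s,u)$ and $(v,t)$ are arcs of $H$. Step 3 then connects $s$ to $h$ and $h$ to $t$.

*The heavy case, $\ell=1$.* The vertex $X_2$ takes at most $1/\rho=g^2$ values. Lemma 3.3(a), with $w=g^2$, shows that $g$-samples of $L_1$ and $L_3$ contain a chain with probability $\Omega(1)$. Such a chain joins $s$ to $t$.

*The heavy case, $\ell\ge2$.* Apply Lemma 3.3(a) to $L_3,L_5,\dots,L_{2\ell+1}$ with $w=n$. With probability $\Omega(1)$, a bought chain runs from a heavy vertex $v$ to $t$. The sample of $L_1$ is independent of this chain. Its number of segments from $s$ to $v$ is Poisson with mean $g\mu(v)\ge g\rho=n^{1-2/\ell}\ge1$, so it contains one with probability $\Omega(1)$. ∎

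### 3.2 The Matching Integrality Gap

**Theorem 3.4** *For all large $n$, each of Mincost Diameter-$d$, Distance-$d$ and Mincost $d$-Spanner has undirected and directed $n$-vertex instances with*
$$\mathrm{OPT}/\mathrm{LP}\ge n^{\gamma(d)}\,2^{-O((\log n)^{2/3})}.$$

By Section 2, it suffices to construct levelled instances of depth $2\ell+1$.

#### 3.2.1 Depth Three

We use Min-Rep with random matchings, as in [9, 10]. We include the proof because Section 4 needs the following robust form.

**Lemma 3.5** *For large $b$ and $a=\lceil100b\ln b\rceil$, there is a levelled instance of depth 3 with $O(ab^2)$ vertices and $\mathrm{LP}\le2a$, in which any $ab/2$ or fewer links leave more than $ab/2$ demands unserved.*

**Proof.** Take $a$ sources and $a$ sinks, with all $a^2$ pairs as demands. Give each terminal $2b^2$ private neighbors, its *labels*, attached by unit-cost links. For each demand, join the two label sets by an independent random perfect matching of free edges. The value $1/(2b^2)$ on each link is feasible and costs $2a$.

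Fix a set of at most $ab/2$ links. At least $a^2/4$ demands have at most $b$ bought labels at each end. These demands are served independently, each with probability at most $1/2$. By Hoeffding's inequality, at least $a^2/16>ab/2$ of them are unserved, except with probability $\exp(-a^2/32)$. There are at most $(4ab^2+1)^{ab/2}\le\exp(2ab\ln b)\le\exp(a^2/50)$ sets of links, so a union bound applies. ∎

The gap is at least $b/4=\Omega((n/\log n)^{1/3})$. From now on, $\ell\ge2$.

#### 3.2.2 Route Systems

**Definition 3.6 (Route System)** A *$(W,K)$-system* has layers $V_1,\dots,V_\ell$ of size $W$, and $K$ colors. Each color has $K$ vertex-disjoint ascending paths, called its *routes*. We require that:

1. no two routes share an edge;
2. in the union of all routes, every ascending path from the start of a route of color $z$ to the end of a route of color $z$ is itself a route of color $z$.

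We seek a system with $K$ close to $W$ in which no small vertex set contains a route of every color.

**The base system.** We begin with Behrend's sphere construction [3], variants of which give unique paths and induced matchings in [1, 7, 15]. For a large integer $r$, put
$$q=2^r,\qquad Q=(\ell q)^r,\qquad K=\lceil q^{r-2}/r\rceil.$$
Then $Q=2^{r^2+O(r)}$ and $1\le Q/K\le2^{O(r)}$.

Each layer is $[\ell q]^r$. The colors are $K$ vectors $z\in[q]^r$ of equal Euclidean norm. For each color $z$, choose $K$ vectors $x\in[q]^r$ with equal values of $\langle x,z\rangle$. Both choices are possible by the pigeonhole principle. The routes of color $z$ are the sequences $(x,x+z,\dots,x+(\ell-1)z)$.

An edge determines $z$ and $x$, which gives property 1. A path as in property 2, with steps $z_1,\dots,z_{\ell-1}$, satisfies $\sum_i\langle z_i,z\rangle=(\ell-1)\|z\|^2$. All colors have the same norm, so every $z_i$ equals $z$. Thus we have a $(Q,K)$-system $\mathcal B$.

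Bounding the smallest set that contains a route of every color in $\mathcal B$ is a problem of arithmetic Kakeya type [13]. We avoid that problem by destroying the additive structure with a random product, in the spirit of random lifts [2].

**The twisted product.** Let $\mathcal S$ be a $(W',K')$-system. For each of its routes $\pi$ and each $j\in[\ell]$, choose a permutation $\sigma_{\pi,j}$ of layer $j$ of $\mathcal B$. The layers and the color set of the new system are Cartesian products of those of $\mathcal S$ and $\mathcal B$. Routes $\pi$ of $\mathcal S$ and $\pi'$ of $\mathcal B$, of colors $z$ and $z'$, give a route of color $(z,z')$ whose $j$th vertex is
$$\bigl(\pi_j,\ \sigma_{\pi,j}(\pi'_j)\bigr).$$
In other words, a relabelled copy of $\mathcal B$ lies over each route of $\mathcal S$.

**Lemma 3.7** *Every twisted product is a $(W'Q,K'K)$-system.*

**Proof.** Both disjointness properties pass from the factors to the product. Consider a path as in property 2 for the color $(z,z')$. By property 2 of $\mathcal S$, its projection is a route $\pi$ of color $z$. Since $\pi$ shares no edge with another route, the path stays in the copy of $\mathcal B$ over $\pi$. No other route of color $z$ meets $\pi$, so the routes on which the path starts and ends also belong to that copy. Now apply property 2 of $\mathcal B$. ∎

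Let $\mathcal S_0$ be a single route. For $1\le i\le r$, let $\mathcal S_i$ be a twisted product of $\mathcal S_{i-1}$ with $\mathcal B$. Its vertices and colors are words of length $i$. We choose the permutations by the next lemma.

For $J\subseteq[\ell]$ and a family $U=(U_j)_{j\in J}$ of subsets of the layers, let $M(U)$ count the routes whose $j$th vertex lies in $U_j$ for all $j\in J$.

**Lemma 3.8** *Given $\mathcal S_{i-1}$, the permutations can be chosen so that the following holds for every such family $U$ in $\mathcal S_i$. Let $U'$ be its projection to $\mathcal S_{i-1}$, and suppose each word of $U'_j$ has at most $\theta_jQ$ extensions in $U_j$. Then*
$$M(U)\le2Q^2M(U')\prod_{j\in J}\theta_j+Q^2\ln(3\ell Q^i)\sum_{j\in J}|U_j|.$$

**Proof.** The claim is trivial if $J$ or some $U_j$ is empty. Otherwise the family is determined by its union, which has some size $u\ge1$. We may take each $\theta_j$ as small as possible.

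Choose all permutations independently and uniformly. Then $M(U)$ is a sum of independent variables in $[0,Q^2]$, one for each route counted by $M(U')$. Each has mean at most $Q^2\prod_j\theta_j$. Since $\mathrm e^t\le1+2t$ on $[0,1]$,
$$\mathbb E\exp\bigl(M(U)/Q^2\bigr)\le\exp\Bigl(2M(U')\prod_j\theta_j\Bigr).$$
By Markov's inequality, the claim fails for $U$ with probability at most $(3\ell Q^i)^{-u}$. There are at most $(\ell Q^i)^u$ families of size $u$, and $\sum_{u\ge1}3^{-u}<1$. ∎

#### 3.2.3 Covering All Colors

Put $W=Q^r$. The system $\mathcal S_r$ has $K^r=W\,2^{-O(r^2)}$ colors.

**Lemma 3.9** *If subsets $U_1,\dots,U_\ell$ of the layers of $\mathcal S_r$ together contain a route of every color, then $\prod_j|U_j|\ge W^{\ell-1}2^{-O(r^2)}$.*

**Proof.** We first make the sets regular. For $v\in U_j$ and $0\le i\le r$, count the words of $U_j$ that share their first $i$ letters with $v$. Take binary logarithms of these counts and round down. Call the resulting sequence the *type* of $v$. Its last entry is 0, so each layer has at most $(1+\log_2W)^r$ types.

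By the pigeonhole principle, we can choose one type $(a_{j,0},\dots,a_{j,r})$ for each layer so that the words of these types contain routes of at least $\eta K^r$ colors, where
$$\eta=(1+\log_2W)^{-r\ell}=2^{-O(r\log r)}.$$
Let $U_{j,i}$ be the set of length-$i$ prefixes of the words of the chosen type in $U_j$. Define
$$\delta_{j,i}=2^{a_{j,0}-a_{j,i}}/Q^i.$$
Each word of $U_{j,i}$ extends to at least $2^{a_{j,i}}$ and fewer than $2^{a_{j,i}+1}$ words of $U_j$. Consequently:

- $\delta_{j,0}=1$ and $\delta_{j,r}\le|U_j|/W$;
- $|U_{j,i}|\le2\delta_{j,i}Q^i$;
- each word of $U_{j,i-1}$ has at most $(2\delta_{j,i}/\delta_{j,i-1})\,Q$ extensions in $U_{j,i}$.

The error term in Lemma 3.8 is small only for sparse sets. We therefore ignore each layer until its set has become sparse for good. Put
$$T=4\ell Q^2\ln(3\ell W)\,(Q/K)^r/\eta=2^{O(r^2)}.$$
Let $\tau_j$ be the largest $i$ with $\delta_{j,i}>1/T$, and let $J_i=\{j:\tau_j<i\}$. Let $M_i$ count the routes of $\mathcal S_i$ whose $j$th vertex lies in $U_{j,i}$ for all $j\in J_i$. Then $M_0=1$. Also $M_i\ge\eta K^i$, because our $\eta K^r$ colors have at least that many prefixes of length $i$.

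Apply Lemma 3.8 to $(U_{j,i})_{j\in J_i}$. The error term is at most
$$Q^2\ln(3\ell W)\cdot\frac{2\ell Q^i}{T}\le\frac{\eta K^i}2\le\frac{M_i}2.$$
Since $J_{i-1}\subseteq J_i$, the projected family counts at most $M_{i-1}$ routes. Thus
$$M_i\le4Q^2M_{i-1}\prod_{j\in J_i}\frac{2\delta_{j,i}}{\delta_{j,i-1}}.$$
Multiplying over $i=1,\dots,r$, the ratios telescope:
$$\eta K^r\le M_r\le4^r2^{r\ell}W^2\prod_{j=1}^\ell\frac{\delta_{j,r}}{\delta_{j,\tau_j}}\le4^r2^{r\ell}T^\ell\,W^{2-\ell}\prod_{j=1}^\ell|U_j|.$$
The left side is $W\,2^{-O(r^2)}$, which proves the lemma. ∎

**Proof of Theorem 3.4 for $\ell\ge2$.** Replace each vertex $v$ in layer $j$ of $\mathcal S_r$ by a unit-cost link $v^-v^+$ between levels $2j-1$ and $2j$. Each edge $uv$ of a route becomes a free edge $u^+v^-$. For each color $z$, create a demand $(s_z,t_z)$. Join $s_z$ for free to the starts of the routes of color $z$, and join their ends for free to $t_z$. This levelled instance has depth $2\ell+1$ and $O(W)$ vertices.

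Each demand has $K^r$ disjoint routes, so the value $K^{-r}$ on every link is feasible. Hence $\mathrm{LP}\le\ell W/K^r=2^{O(r^2)}$. By property 2, an integral solution contains a route of every color. Lemma 3.9 then gives $\mathrm{OPT}\ge W^{1-1/\ell}2^{-O(r^2)}$.

Finally, $\log_2W=r^3+r^2\log_2\ell$, so consecutive values of $W$ differ by a factor $2^{O(r^2)}$. Given $n$, take the largest $r$ for which the instance of Lemma 2.1 has at most $n$ vertices, and pad it. ∎

## 4 The Distance-$d$ Problem with Lengths 1 and 2

In this section all costs are 1, and every edge and missing link has length 1 or 2. The bound $d$ is arbitrary, and constants do not depend on it.

### 4.1 An $\tilde O(n^{1/3})$ Approximation Algorithm

**Theorem 4.1** *For Distance-$d$ with lengths 1 and 2, a randomized polynomial-time algorithm outputs a solution that is feasible with high probability and has expected cost $O(n^{1/3}\log^2n)\cdot\mathrm{LP}$.*

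As in [12, Lemma 3.2], two new links that are far apart on a path can be replaced by a detour through a fixed vertex. What remains is short enough for Lemma 3.3.

**Algorithm:** We may assume $d\le2n$. Solve the relaxation and discard the links with $x_e<1/(2n^2)$ from its support. Put $y_e=\min(1,96x_e)$. Let $H$ have five layers $L_0,\dots,L_4$, each a copy of $V$. It has arcs for the edges and the remaining links, and free arcs of length 0 and capacity 1 for staying in place. Fix a vertex $v_0$. Perform $O(\log n)$ rounds of the following steps.

1. Run steps 1 and 2 of Section 3.1.3 with $g=n^{1/3}$ and $\rho=n^{-2/3}$.
2. Select each link independently with probability $y_e$, and let $A$ be the set of endpoints of selected links. Join every vertex of $A$ to $v_0$ and to every hub, unless it is already adjacent. In a digraph, do this in both directions.

Since $\mathbb E|A|=O(\mathrm{LP})$ and $A$ is independent of the hubs, a round has expected cost $O(g\log n)\cdot\mathrm{LP}$.

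**Analysis:** Fix a pair $(s,t)$ at distance more than $d$ in $G$. We show that a round serves it with probability $\Omega(1)$. Put $\alpha(v)=\operatorname{dist}_G(s,v)$ and $\beta(v)=\operatorname{dist}_G(v,t)$.

Condition the pair's random path on avoiding the discarded links, an event of probability at least $1/2$. Its *window* runs from the start $a$ of its first new link to the end $b$ of its last new link. If the window has length $\omega$, then
$$\alpha(a)+\omega+\beta(b)\le d.\tag{1}$$
One of the three cases below has probability at least $1/3$, and we condition on it. We will use the following observation. Any set of links that the path meets with probability at least $1/2$ has total $y$-value at least $1/2$, so step 2 selects one of them with probability $\Omega(1)$.

*Case 1: $\omega\ge4$.* Let $\alpha^*$ be a median of $\alpha(a)$. By (1), each of the events $\alpha(a)\le\alpha^*$ and $\beta(b)\le d-4-\alpha^*$ has probability at least $1/2$. So $A$ contains a vertex satisfying the first bound with probability $\Omega(1)$, and likewise for the second. By Harris's inequality it contains both with probability $\Omega(1)$. The detour between them through $v_0$ has length at most 4 and serves the pair.

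*Case 2: the window has at most two edges.* Pad it at the end to a flow $X$ in $H$. The sample of $L_1$ is nonempty with probability $\Omega(1)$. A random member consists of the first arc of $X$ and the second arc of $X'$, where $X$ and $X'$ are independent copies conditioned on their common vertex in $L_1$. By symmetry, with probability at least $1/2$,
$$\alpha(X_0)+\operatorname{len}(X_0,X_1)\le\alpha(X'_0)+\operatorname{len}(X'_0,X_1).$$
Then (1), applied to $X'$, shows that this segment serves the pair.

*Case 3: the window has three edges of length 1.* Pad it at the end to a flow $X$, and put $Z=\alpha(X_0)$. Thus $\beta(X_3)\le d-3-Z$. As in Section 3.1.3, condition on the likelier of $X_2$ being light and $X_2$ being heavy.

Suppose it is light, and let $\alpha^*$ be a median of $Z$. With probability $\Omega(1)$, some $a'\in A$ has $\alpha(a')\le\alpha^*$. Now condition $X$ on $Z\ge\alpha^*$, so that $\mu\le4\rho$ on $L_2$. Apply Lemma 3.3(b) with $k=1$ and $w=n$. With probability $\Omega(1)$, independently of $A$, there is a hub $h$ with a bought unit-length arc $(h,b')$ such that $\beta(b')\le d-3-\alpha^*$. The path through $a'$, $h$ and $b'$ has length at most $\alpha^*+2+1+\beta(b')\le d$.

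Suppose it is heavy. We modify the flow so that its arcs can be recombined freely. For $u\in L_1$ and $v\in L_2$, define
$$q^-(u)=\min\{z:\Pr[Z\le z\mid X_1=u]\ge\tfrac14\},$$
$$q^+(v)=\max\{z:\Pr[Z\ge z\mid X_2=v]\ge\tfrac14\}.$$
With probability at least $1/2$ we have $q^-(X_1)\le Z\le q^+(X_2)$. Form a new flow as follows.

- Draw $(u,v)$ as $(X_1,X_2)$ conditioned on $q^-(X_1)\le q^+(X_2)$.
- Draw the preceding arc from $X$ conditioned on $X_1=u$ and $Z\le q^-(u)$.
- Draw the remaining arcs from $X$ conditioned on $X_2=v$ and $Z\ge q^+(v)$.

This multiplies arc probabilities by at most 8. The total factor from all conditionings is at most $2\cdot3\cdot2\cdot8=96$, so the capacities are respected. Every path $(a',u,v,b')$ made of arcs of the new flow satisfies
$$\alpha(a')\le q^-(u)\le q^+(v)\le d-3-\beta(b'),$$
and therefore serves the pair. The new flow takes at most $g^2$ values in $L_2$. By Lemma 3.3(a), the samples of $L_1$ and $L_3$ contain such a path with probability $\Omega(1)$. ∎

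### 4.2 The Matching Integrality Gap

**Theorem 4.2** *Undirected Distance-3 with lengths 1 and 2 has instances of arbitrarily large size $n$ with $\mathrm{OPT}/\mathrm{LP}=\Omega((n/\log n)^{1/3})$.*

**Proof.** Start with the instance of Lemma 3.5, with all lengths 1. Give each terminal one more private neighbor on the adjacent level, joined to it by a free edge of length 1. Give every remaining pair of vertices length 2. Such a pair is an existing edge if its levels differ by at most one, and otherwise it is a missing link, which we call *long*.

A pair that is neither an existing edge nor a demand contains a terminal, and is within distance 3 through that terminal's new neighbor. Hence $\mathrm{LP}\le2a$ still holds.

A path of length at most 3 for a demand is either an ascending path of the original instance, or one long link together with at most one unit-length edge or link. Each vertex on levels 1 and 2 is joined at length 1 to exactly one terminal. So each long link serves at most one demand. By Lemma 3.5, no set of at most $ab/2$ links serves all the demands. The gap is therefore at least $b/4$, while $n=\Theta(b^3\log b)$. ∎
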